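# Prescribing the largest eigenvalues of large graphs to the precision allowed by counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When graphs are compared through the largest eigenvalues of their adjacency matrices, means and density estimates are computed in $\mathbb R^c$ and must then be carried back to the set of graphs. We determine how much accuracy this step costs. By counting, graphs on $n$ vertices cannot match a typical target of size $\lambda$ to more than $O(n\lambda\log(en/\lambda))$ digits. We prove that this number of digits is attained, up to a constant factor, for $n^{1/4}\le\lambda\le n/(\log n)^{O(1)}$ and all targets outside one set of finite Lebesgue measure. For dense graphs we obtain $n^2/(\log n)^{O(1)}$ digits. As an application, a stochastic block model can be extended so that its largest eigenvalues follow a prescribed distribution, with location and scale chosen independently.

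## 1. Introduction.

A statistical method for graph-valued data begins with a distance between graphs. One common choice is the $\ell_2$ distance between the $c$ largest adjacency eigenvalues, which records global features such as communities. With this choice a sample of graphs becomes a sample of points in $\mathbb R^c$, where averaging and density estimation are easy. The difficulty is to find graphs whose spectra realize the result.

Ferguson and Meyer [1] use stochastic block models with random parameters for this purpose. Their models cannot produce an eigenvalue variance smaller than the order of the edge density. Consequently, their kernel estimator oversmooths beyond a critical sample size. They close by asking for a model in which location and scale are decoupled.

In this work we ask which limitations belong to the set of graphs itself. Given a vector $\boldsymbol\lambda\in\mathbb R^c$, how close to it can the largest eigenvalues of a simple graph on $n$ vertices be? This distance is the error of the spectral Fréchet mean, and it bounds the accuracy of every generative model.

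We show that, for typical targets, the only obstacle is the number of graphs. The proof rests on two ideas: (1) an arithmetic argument gives a family of graphs, of the largest possible entropy up to a constant factor, whose resolvents take distinct values at the target; (2) sums and products of these values can be computed inside a graph, and they turn a large set of unknown shape into a fine net of an interval.

## 2. State of the Art.

The largest eigenvalues of a block model of density $\rho_n$ have Gaussian fluctuations of order $\sqrt{\rho_n}$ [3], which is the source of the limitation in [1]. The approximation theorem used there, taken from [2], asserts an error $o(1)$.

Shearer [4] proved that every real number at least $\sqrt{2+\sqrt5}$ is a limit of spectral radii of trees. There are only $e^{O(n)}$ unlabeled trees on $n$ vertices, so trees match at most $O(n)$ digits of a typical target. Alon and Wei [5] approximate the largest eigenvalues by graphs of maximum degree $d$ with error $2d\log n/\sqrt n$. Like them, we use one component for each eigenvalue.

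Abrams, Landau, Pommersheim and Srivastava [6] construct $e^{\Omega(n^2)}$ distinct eigenvalues of bounded integer matrices, using a Hessenberg structure that is not symmetric. Xiang [7] proved that almost all graphs are determined by their generalized spectrum. Such results show that spectral data take many values, but do not place an eigenvalue near a given number. We know of no earlier result that matches more than $n^{1+o(1)}$ digits of a typical target.

Several tools come from elsewhere. The reconstruction of a graph from a lattice of walk vectors follows Wang and Xu [8]; its formulation through $\mathbb Z[X]$-modules is due to Van Werde [9] and is also used in [7]. We control coranks by exposing vertices, as in [10]. Lemma 7 adapts the quotient-set argument of sum-product theory [11, 12]. Lemma 9 is a discrete form of the Fourier method for random projections [13]. Lemma 1 is a version of Mahler's metric argument [14], and Lemma 3 is a variant of the lift of a signed graph [15].

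## 3. Main Contributions.

Our main result, Theorem 1, prescribes any fixed number of largest eigenvalues, of size $\lambda$, with error $\exp(-\gamma n\lambda\log(en/\lambda))$ when $n^{1/4}\le\lambda\le n/(\log n)^{O(1)}$. This is optimal up to the constant $\gamma$. For denser graphs the exponent is optimal up to a power of $\log n$.

The targets must satisfy an explicit Diophantine condition. It holds outside a set of finite measure, and some such condition is necessary.

Theorem 2 gives the statistical consequence. Throughout the range of densities considered in [1], any distribution of the largest eigenvalues with moderately bounded marginal densities is realized by an extension of a block model.

## 4. Notations.

$\mathcal G$ denotes the set of simple graphs on $n$ vertices. A graph $G$ has adjacency matrix $\mathbf A$ and eigenvalues $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$, and $\sigma_c(\mathbf A)$ is the vector of the $c$ largest. The norm of a matrix is its operator norm. We write
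$$\mathcal H(n,d)=nd\log(en/d).$$
The *length* of a polynomial is the sum of the absolute values of its coefficients.

**Definition 1.** A real number $\lambda\ge3$ is *generic* if
$$|f(\lambda)|\ge\exp(-D^2\log^3\lambda)$$
for every integer $D\in[\lambda^{1/30},\lambda^2]$ and every nonzero $f\in\mathbb Z[X]$ of degree at most $D$ and length at most $\lambda^{3D}$.

This condition does not involve $n$.

## 5. The resolution of the largest eigenvalues

We begin with two elementary obstacles.

**Proposition 1.**

1. Let $2\le d\le n$. The points of $[0,d-1]^c$ within distance $e^{-\mathcal H(n,d)}$ of $\sigma_c(\mathbf A)$ for some $G\in\mathcal G$ form a set of volume at most $2^ce^{-\mathcal H(n,d)/2}$.
2. If $k\in\{1,\dots,n\}$, $G\in\mathcal G$ and $\lambda_1(G)\ne k$, then $|\lambda_1(G)-k|\ge(2n)^{-n}$.

*Proof of Proposition 1.* Only graphs with $\lambda_1(G)\le d$ matter in the first part, and they have at most $nd/2$ edges. Their number is at most $(n/d)^{nd/2}(1+d/n)^{n^2/2}\le e^{\mathcal H(n,d)/2}$. Each accounts for volume at most $2^ce^{-\mathcal H(n,d)}$.

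For the second part, remove all factors $X-k$ from the characteristic polynomial. The value of the remaining polynomial at $k$ is a nonzero integer, and each of its roots is within $2n$ of $k$. ∎

The second part shows that targets very close to integers admit only $O(n\log n)$ digits. Definition 1 removes them at little cost.

**Lemma 1.** For every large integer $t$, the numbers in $[t,t+1]$ that are not generic have measure at most $\exp(-t^{1/30})$. Moreover, $\pi t$ is generic.

*Proof of Lemma 1.* The proof is in Appendix B.

**Theorem 1.** Let $c\ge1$ and $0<a<1$. There are $\gamma>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\boldsymbol\lambda$ have generic coordinates $\lambda_1\ge\dots\ge\lambda_c$ with
$$\lambda_c\ge\max(a\lambda_1,n^{1/4}),\qquad \lambda_1+\dots+\lambda_c\le(1-a)n.$$
Then some $G\in\mathcal G$ satisfies
$$\|\sigma_c(\mathbf A)-\boldsymbol\lambda\|_2\le e^{-\gamma\mathcal H(n,d)},\qquad d=\min\big(\lambda_1,\ n/\log^{1600}n\big).$$

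*Proof of Theorem 1.* The proof is in Appendix F.

*Example.* For large $k$, the number $\pi k$ is within $\exp(-\gamma k^3\log k)$ of the spectral radius of a graph on $k^2$ vertices. It is within $\exp(-k^{2-o(1)})$ of the spectral radius of a graph on $4k$ vertices.

**Remark 1.** For a sample with mean truncated spectrum $\bar{\boldsymbol\lambda}$, the Fréchet objective equals $\|\sigma_c(\mathbf A)-\bar{\boldsymbol\lambda}\|_2^2$ plus a constant. Theorem 1 therefore bounds the error of the sample Fréchet mean whenever $\bar{\boldsymbol\lambda}$ satisfies its hypotheses. We do not prove that the mean of a random sample is generic.

## 6. Density estimation in the small variance regime

Fix $0<a<1$ and positive $s_1,\dots,s_c$ with $\sum s_i<1$, and put $n_i=\lfloor s_in\rfloor$. Assume, as in [1], that $n^{-2/3}\ll\rho_n\ll1$.

**Theorem 2.** There is $\gamma>0$ such that the following holds for large $n$. Let $\nu_n$ be a probability measure on the non-increasing vectors of $[an\rho_n,n\rho_n]^c$ whose marginals have densities at most $\exp(n^{1/100})$. There is a random pair $(\boldsymbol\lambda,G)$, with $\boldsymbol\lambda\sim\nu_n$ and $G\in\mathcal G$, such that:

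1. With probability at least $1-\exp(-n^{1/100})$,
$$\|\sigma_c(\mathbf A)-\boldsymbol\lambda\|_2\le e^{-\gamma\mathcal H(n,d)},\qquad d=\min\big(n\rho_n,\ n/\log^{1600}n\big).$$
2. The subgraph induced on the first $\sum n_i$ vertices is within total variation distance $o(1)$ of the block model with community sizes $n_i$, random edge probabilities $(\lambda_i-12)/n_i$, and no edges between communities.

*Proof of Theorem 2.* The proof is in Appendix F.

**Remark 2.** The models of [1] require the variance of $\lambda_i$ to be at least of order $\rho_n$. In Theorem 2 it can be any negative power of $n$, for the same mean. Likewise, $\nu_n$ can be a kernel estimate with a bounded, compactly supported kernel and a bandwidth as small as $\exp(-n^{1/101})$. When $\rho_n\le\log^{-1600}n$, Proposition 1 with $c=1$ shows that no model improves the error in part 1 beyond the value of $\gamma$.

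## 7. Conclusions

At generic targets, the largest eigenvalues of a graph can be chosen to as many digits, up to a constant factor, as are needed to describe the graph. The small variance regime of [1] is therefore a limitation of the block model, and the set of graphs itself is far finer.

Our results are asymptotic existence statements and do not give an efficient algorithm. We have not optimized the exponent $1600$, and removing the logarithmic loss for dense graphs remains open. It would also be useful to extend Theorem 2 to block models with edges between communities.

# Appendix

Appendix A lists the results that we quote, and Appendix B proves Lemma 1. Appendix C introduces signed networks. Appendix D constructs many networks with distinct resolvents, and Appendix E uses them to fill an interval. Appendix F proves the two theorems.

The letter $C$ denotes absolute constants that may change from line to line. Inequalities are asserted for sufficiently large values of the main parameter.

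## Appendix A. Classical results

**Theorem 3 (Odlyzko [16]).** Over any field, a vector with independent Bernoulli$(p)$ entries, $p\le1/2$, lies in a given subspace of codimension $s$ with probability at most $(1-p)^s$.

Indeed, on such a subspace, some $s$ coordinates are determined by the others.

**Theorem 4 (Dvir, Kopparty, Saraf, Sudan [17]).** The order of vanishing of a nonzero real polynomial of degree $s$, averaged over $\{0,1\}^j$, is at most $s/2$.

**Theorem 5 (Erdős, Kelly [18]).** A graph with $M$ vertices and maximum degree $\Delta$ is an induced subgraph of a $\Delta$-regular graph with at most $2M$ vertices.

**Theorem 6 (Vu [19]).** If $m^{-2/3}\le p\le1/2$, the adjacency matrix of $G(m,p)$ satisfies $\|\mathbf A-p\mathbf 1\mathbf 1^T\|\le3\sqrt{mp}$ with probability $1-o(1)$.

**Theorem 7 (Nesterenko, Waldschmidt [20]).** If $f\in\mathbb Z[X]$ is nonzero, of degree at most $D$ and length at most $L$, where $L\ge3$, then
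$$|f(\pi)|\ge\exp\big(-2\cdot10^6D(\log L+D\log D)(1+\log D)\big).$$

## Appendix B. Proof of Lemma 1

Fix an integer $D\ge t^{1/30}$ and put $h=3D\log(t+1)$. An integer polynomial of degree $j\in[1,D]$ and Mahler measure at most $e^h$ has length at most $2^je^h$. Hence there are at most $e^{4jh}$ such polynomials. Remove from $[t,t+1]$ the points within $e^{-8jh}$ of their roots. The measure removed is at most $\sum_j2je^{-4jh}\le e^{-h}$. The sum over $D$ is at most $\exp(-t^{1/30})$.

Let $\lambda$ be a remaining point, and let $f\ne0$ have degree at most $D$ and length at most $e^h$. Let $g$ be an irreducible factor of $f$, with degree $j\ge1$, leading coefficient $b$ and roots $\alpha_1,\dots,\alpha_j$, where $\alpha_1$ is closest to $\lambda$. Its Mahler measure is at most $e^h$, so $|g'(\alpha_i)|\le e^{2h}\max(1,|\alpha_i|)^{j-1}$. The resultant of $g$ and $g'$ is a nonzero integer. Therefore
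$$1\le|b|^{j-1}\prod_i|g'(\alpha_i)|\le|g'(\alpha_1)|\,e^{3jh}.$$
Since $|\lambda-\alpha_i|\ge|\alpha_1-\alpha_i|/2$, we get
$$|g(\lambda)|\ge2^{-j}|g'(\alpha_1)||\lambda-\alpha_1|\ge e^{-12jh}.$$
Multiplying over the factors gives $|f(\lambda)|\ge\exp(-36D^2\log(t+1))$. Thus $\lambda$ is generic.

For $\lambda=\pi t$, apply Theorem 7 to $f(tX)$, whose length is at most $\lambda^{4D}$. As $D\le\lambda^2$, this gives $|f(\lambda)|\ge\exp(-CD^2\log^2\lambda)$. ∎

## Appendix C. Networks

From now on $\lambda$ is a large generic number, $\ell=\log\lambda$ and $x=\lambda/2$.

**Definition 2.** A *network* is a symmetric matrix $H$ with entries in $\{0,\pm1\}$, together with an adjacency matrix $P$, its *pattern*, such that $|H_{ij}|\le P_{ij}$. Its *size* is the number of vertices. A *port* is a vector with entries in $\{0,\pm1\}$. When $\|P\|\le x/2$, the *transfer* between ports $u$ and $v$ is
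$$\langle u,v\rangle=u^T(x-H)^{-1}v.$$
The *value* of $u$ is $\langle u,u\rangle$, and its *shadow value* is $|u|^T(x-P)^{-1}|u|$.

Note that $\|H\|\le\|P\|$. We use two operations. In a disjoint union with concatenated ports, transfers add. We may also add a *hub* along a port $v$, that is, a new vertex whose row is $v$ in $H$ and $|v|$ in $P$. By the Schur complement formula, the transfer between two old ports $u,u'$ becomes
$$\langle u,u'\rangle+\frac{\langle u,v\rangle\langle v,u'\rangle}{x-\langle v,v\rangle}.\tag{1}$$
In particular, take a network with ports $u,v$ and a disjoint network with a port of value $y$. If we join $v$ and the latter port to one hub, the value of $u$ becomes
$$\langle u,u\rangle+\frac{\langle u,v\rangle^2}{x-\langle v,v\rangle-y}.\tag{2}$$
The same formulas hold for patterns. Thus the new shadow value depends on the second network only through its shadow value.

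**Lemma 2.** Let a network have size $D\in[\lambda^{1/30},\lambda^2]$ and $\|P\|\le x/2$. If the rational function $u^T(X-H)^{-1}v$ is not identically zero, then $|\langle u,v\rangle|\ge\exp(-2D^2\ell^3)$.

*Proof of Lemma 2.* We have $\langle u,v\rangle=2f(\lambda)/\det(\lambda-2H)$, where $f=u^T\operatorname{adj}(X-2H)v$ is nonzero. Its degree is less than $D$, and its length is at most $D^2(2D)^D\le\lambda^{3D}$. The determinant is at most $(2\lambda)^D$. Apply Definition 1. ∎

**Lemma 3.** Given a network of size $D$ with $\|P\|\le x/2$ and a port $u$, there are a graph on $4D$ vertices, with adjacency matrix $\tilde{\mathbf A}$, and a $0/1$ vector $\tilde u$ with the following properties. We have $\|\tilde{\mathbf A}\|\le2\|P\|$, the support of $\tilde u$ is twice as large as that of $u$, and $\tilde u^T(\lambda-\tilde{\mathbf A})^{-1}\tilde u$ is the average of the value and the shadow value of $u$.

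*Proof of Lemma 3.* Let $e=(1,1,1,1)^T$, $\chi=(1,1,-1,-1)^T$ and $\chi'=(1,-1,1,-1)^T$. Define the $(i,j)$ block of $\tilde{\mathbf A}$ to be
$$\begin{cases}0&\text{if }P_{ij}=0,\\ \frac12(ee^T\pm\chi\chi^T)&\text{if }H_{ij}=\pm1,\\ \frac12(ee^T+\chi'\chi'^T)&\text{if }P_{ij}=1,\ H_{ij}=0.\end{cases}$$
This is an adjacency matrix. For every vector $z$,
$$\tilde{\mathbf A}(z\otimes e)=2Pz\otimes e,\qquad\tilde{\mathbf A}(z\otimes\chi)=2Hz\otimes\chi.$$
Taking a positive $z$ with $Pz\le\|P\|z$ gives the norm bound. The other claims hold for $\tilde u=\frac12(|u|\otimes e+u\otimes\chi)$. ∎

**Definition 3.** A set $Y\subset\mathbb R$ *fills* $(\alpha,\varepsilon)$ if $Y+[0,\varepsilon]$ contains a closed interval of length $\alpha$.

It follows at once from the definition that
$$Y\text{ fills }(\alpha,\varepsilon)\ \text{ and }\ Y'\text{ fills }(\varepsilon,\varepsilon')\quad\Longrightarrow\quad Y+Y'\text{ fills }(\alpha,\varepsilon').\tag{3}$$

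## Appendix D. Many distinct resolvents

This appendix proves the following proposition, which does not involve $\lambda$.

**Proposition 2.** Let $d$ be a large integer and let $r$ be an integer with $2\le r\le d^{1/10}$. There is a family $\mathcal F$ of networks of a common size $m$, each with one port $u$, such that:

1. $d\le m\le(r\log d)^9d$ and $C^{-1}md\log r\le\log|\mathcal F|\le m^2$;
2. the functions $u^T(X-H)^{-1}u$ are pairwise distinct;
3. $\|P\|\le3d$, and the functions $|u|^T(X-P)^{-1}|u|$ are all equal.

We first find many graphs that are distinguished by short walks between a few vertex sets. We then read all these walk counts through a single port. Put
$$M=rd,\qquad k_0=\lceil5r\log M\rceil,\qquad K=\lceil k_0\log M\rceil,\qquad t=\lceil M/K\rceil.$$

### Step 1: Spanning by short walks

**Lemma 4.** Let $\mathbf A$ be a real symmetric matrix of order $j\le M$ whose eigenvalues have multiplicity at most $k_0$. There are $5K$ vectors $u_a\in\{0,1\}^j$ such that the vectors $\mathbf A^iu_a$, $0\le i<t$, span $\mathbb R^j$.

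*Proof of Lemma 4.* We choose the vectors one at a time. Let $Z$ be the span obtained so far, of codimension $q\ge1$. An eigenbasis contains $q$ vectors that are independent modulo $Z$. Among them are $s=\min(t,\lceil q/k_0\rceil)$ with distinct eigenvalues. If $u$ is their sum, then $u,\mathbf Au,\dots,\mathbf A^{t-1}u$ have rank $s$ modulo $Z$, by Vandermonde's determinant.

In coordinates on $\mathbb R^j/Z$, some $s\times s$ minor of these $t$ vectors is therefore a nonzero polynomial of degree $s$ in $u$. Its order of vanishing at any point is at least the corank of the corresponding submatrix. By Theorem 4, some $u\in\{0,1\}^j$ adds at least $s/2$ dimensions.

At most $2M/t\le2K$ steps add $t/2$ dimensions or more. Every other step multiplies $q$ by at most $1-1/(2k_0)$, so there are at most $2K+1$ of those. We pad the list with zero vectors. ∎

### Step 2: Generating the lattice

**Lemma 5.** With probability $1-o(1)$, the adjacency matrix $\mathbf A$ of $G(M,1/r)$ admits a $0/1$ matrix $U$ with $55K$ columns such that:

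1. the columns of $\mathbf A^iU$, $0\le i<t$, span $\mathbb R^M$;
2. the columns of $\mathbf A^iU$, $i\ge0$, generate the group $\mathbb Z^M$.

*Proof of Lemma 5.* For a graph on $j\le M$ vertices, view $\mathbb Z^j$ as a $\mathbb Z[X]$-module, with $X$ acting as $\mathbf A$. For a maximal ideal $\mathfrak m$, let $E_{\mathfrak m}=\mathbb Z^j/\mathfrak m\mathbb Z^j$. This is the cokernel of the matrix $X-\mathbf A$ over the field $\mathbb Z[X]/\mathfrak m$. Call the graph *tame* if its real eigenvalues have multiplicity at most $k_0$ and $\dim E_{\mathfrak m}\le5K+1$ for every $\mathfrak m$.

For a tame graph, the vectors of Lemma 4 generate a submodule of index at most $M^{tM}$, by Hadamard's inequality. The quotient has at most $M^3$ composition factors. Hence these $5K$ vectors span $E_{\mathfrak m}$ for all but at most $M^3$ ideals, which we call exceptional. Only an exceptional ideal can have $\dim E_{\mathfrak m}=5K+1$.

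Now expose the random graph one vertex at a time. A single vertex is tame. Over any field, bordering a square matrix raises its corank by at most one. It does not raise the corank if the new column, without its last entry, is outside the old column space.

So tameness can be lost only if the new neighborhood lies in one of at most $M+M^3$ subspaces, each of codimension at least $k_0$. By Theorem 3, each has probability at most $(1-1/r)^{k_0}\le M^{-5}$. The final graph is therefore tame with probability at least $1-2/M$.

Given a tame graph on $M$ vertices, take the vectors of Lemma 4 and add $50K$ uniformly random $0/1$ vectors. Each escapes a given proper subspace of $E_{\mathfrak m}$ with probability at least $1/2$. They fail to span $E_{\mathfrak m}$ with probability at most
$$\mathbb P\big(\mathrm{Bin}(50K,1/2)\le5K\big)\le e^{-16K}<M^{-3}.$$
Some choice thus works for all exceptional ideals. The quotient of $\mathbb Z^M$ by the submodule generated is then finite and has no simple quotient, so it is zero. ∎

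**Lemma 6.** There are at least $r^{Md/4}$ pairs $(\mathbf A,U)$, with $U$ as in Lemma 5, whose sequences $(U^T\mathbf A^iU)_{0\le i<2t}$ are distinct. They can be chosen so that their graphs lie in regular graphs of one common degree, at most $2d$, and one common order, at most $2M$.

*Proof of Lemma 6.* With probability at least $1/2$, the random graph satisfies Lemma 5, has maximum degree at most $2d$, and has at least $Md/3$ edges. Each such graph has probability at most $r^{-Md/3}$, so there are at least $\frac12r^{Md/3}$ of them. Choose $U$ for each.

Suppose that $(\mathbf A,U)$ and $(\mathbf A',U')$ have the same sequence. The two spanning families have the same Gram matrix. Hence an orthogonal matrix $O$ satisfies $O\mathbf A^iU=\mathbf A'^iU'$ for $i<t$. The terms up to $i=2t-1$ show that $\mathbf A$ and $O^T\mathbf A'O$ define the same bilinear form on a spanning family, so they are equal.

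It follows that $O\mathbf A^iU=\mathbf A'^iU'$ for all $i$, and then $O\mathbb Z^M=\mathbb Z^M$. Thus $O$ is a signed permutation matrix, and each sequence comes from at most $2^MM!$ graphs.

Keep one graph for each sequence and apply Theorem 5. Fixing the degree and the order loses a factor of at most $2M^2$. At least $r^{Md/4}$ pairs remain. ∎

### Step 3: A single port

*Proof of Proposition 2.* Call the pairs of Lemma 6 *blocks*. Put
$$K'=55K,\qquad J=K^4,\qquad E_0=\lceil2t\log_2M\rceil+2,\qquad E=3K'^3E_0,$$
and let $e_a=E_0(2K'a^2+a)$ for $1\le a\le K'$. The sum $e_a+e_b$ determines $a+b$ and $a^2+b^2$, and hence the unordered pair $\{a,b\}$.

Take $K'$ disjoint *wires*, each with positions $1,\dots,E+tJ$. On wire $a$, each of the first $e_a$ positions holds two vertices, and every other position holds one. Vertices in consecutive positions of a wire are adjacent. The port is the indicator of position $1$ on all wires.

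Given a sequence of $J$ blocks, attach the $j$th block at position $p_j=E+jt$. To do so, join the vertex of wire $a$ at that position to the support of column $a$ of $U$. This defines $H$.

Suppose that two sequences first differ at block $j$. Let $i<2t$ be the first index at which the matrices $U^T\mathbf A^iU$ of these two blocks differ, and let $\Delta$ be the difference. A walk from the port to the port, with an excursion of $i'$ steps inside block $j'$, has length at least $2p_{j'}+i'$. The numbers of such excursions between pairs of wires are the entries of $U^T\mathbf A^{i'}U$ for that block.

Among walks of length $2p_j+i$, the two counts can therefore differ only for those that go straight to block $j$, take $i$ steps in it, and return straight. The difference is
$$\sum_{a,b}2^{e_a+e_b}\Delta_{ab}.$$
Group the terms by unordered pairs. The exponents are then distinct multiples of $E_0$, and the coefficients have absolute value at most $2M^{2t}<2^{E_0}$. The sum is nonzero, which proves part 2.

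To define $P$, enlarge each block to its regular supergraph; the added vertices are isolated in $H$. In $P$, keep the wires and join every vertex of the enlarged block $j$ to all $K'$ vertices at position $p_j$. The enlarged blocks and the single wire vertices form an equitable partition whose parameters do not depend on the sequence. So the numbers of walks between port vertices in $P$ do not depend on it either. Also $\|P\|\le2d+\sqrt{2MK'}\le3d$. This proves part 3.

Finally, $m\le2MJ+K'(2E+tJ)\le CMJ$ and $K\le Cr\log^2d$, while $\log|\mathcal F|\ge\frac14JMd\log r$. Distinct members have distinct $0/1$ matrices $H$, so $\log|\mathcal F|\le m^2$. This proves part 1. ∎

## Appendix E. Filling an interval

**Proposition 3.** Let $d,r$ be integers with $\lambda^{1/30}\le d\le\lambda/100$ and $2\le r\le\lambda^{1/10000}$. Put $L_0=(r\ell)^{1400}d^2$ and let $L_0\le L\le\lambda^6$. There is a family of one-port networks of size at most
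$$\frac{CL}{d\log r}$$
whose values fill $(e^{-L_0},e^{-L})$ and whose shadow values are all equal. Their patterns have norm at most $3d+2\lambda^{0.6}$, and their ports have at most $\lambda^{1.1}$ nonzero entries.

The proof has four steps. After fixing notation, we realize arbitrary real multipliers as quotients of transfers. We next choose multipliers that turn a separated set into a net. Finally we use this net as a set of digits in a long expansion.

### Step 1: Preliminaries

Call the networks of Proposition 2 *seeds*. Put $h=\log|\mathcal F|$ and $\kappa=8m^2\ell^3/h$. Then
$$h\ge\lambda^{1/20},\qquad \ell^3\le\kappa\le(r\ell)^{13},\qquad \kappa^{53}\le\lambda^{0.08},\qquad m\le\lambda^{1.01},\qquad \kappa^{104}h\le L_0.$$
A *circuit* is a network built from seeds by disjoint unions and the addition of hubs. Its *cost* is the number of seeds plus the number of hubs. A circuit of cost $w$ has size at most $wm$.

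In every circuit below, ports have support at most $\lambda^{1.1}$, hubs have at most $\lambda^{1.1}$ neighbors, and each vertex is adjacent to at most $\lambda^{0.1}$ hubs. This is automatic for cost at most $\kappa^{53}$, and we check it in Step 4 for the only larger circuits. The matrix formed by the hub rows then has norm at most $(\lambda^{1.1}\lambda^{0.1})^{1/2}$. Hence
$$\|P\|\le3d+2\lambda^{0.6}\le x/2,$$
and all transfers have absolute value at most $V=4\lambda^{0.1}$.

Let $Y\subset[0,V]$ be the set of values of the seeds. The difference of two values is the transfer between the ports $(u,u')$ and $(u,-u')$ in the union of the two seeds. By Lemma 2 it is nonzero for distinct seeds, so $|Y|=e^h$.

Let $\tau=e^{-W}$ be the smallest gap in $Y$. The pigeonhole principle and Lemma 2 give
$$h/2\le W\le\kappa h.\tag{4}$$
In particular, $\tau$ is smaller than any fixed negative power of $\lambda$. Put $\eta=\tau^{20}$.

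### Step 2: Real multipliers

Let $Q_w$ be the set of quotients $t/t'$, where $t$ and $t'\ne0$ are transfers in circuits of cost at most $w$.

**Lemma 7.** Every point of $[0,1]$ is within $\eta$ of a point of $Q_{\kappa^{47}}\cap[0,1]$.

*Proof of Lemma 7.* Take four circuits with transfers $t_i=\langle u_i,v_i\rangle$, and join the four ports $v_i$ to one hub. By (1), the transfer between $u_i$ and $u_j$, for $i\ne j$, becomes $\alpha t_it_j$ with a common factor $\alpha\ne0$. Hence sums, differences, products and quotients of two elements of $Q_w$ lie in $Q_{10w}$, whenever they are defined. Also $2\in Q_2$.

Start with $Y_0=Y/\max Y$. Suppose that $Y_j\subset Q_{10^{7j}}\cap[0,1]$ is $\tau^{21j+2}$-separated and has $e^{2^jh}$ elements, as is the case for $j=0$. Let
$$R=\Big\{\frac{y-y'}{z-z'}:\ y,y',z,z'\in Y_j,\ z\ne z'\Big\}\subset Q_{10^{7j+2}}.$$
This set contains $0$ and $1$. If its gaps in $[0,1]$ all have length at most $\eta$, we stop.

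Otherwise, let $\xi$ be the midpoint of a longer gap and put $Y_{j+1}=\frac12(Y_j+\xi Y_j)$. This set lies in $Q_{10^{7j+7}}\cap[0,1]$. For $z\ne z'$,
$$|y-y'+\xi(z-z')|\ge|z-z'|\operatorname{dist}(\xi,R)\ge\tau^{21j+2}\,\eta/2.$$
So $Y_{j+1}$ has $|Y_j|^2$ elements and is $\tau^{21j+23}$-separated.

Since $Y_j\subset[0,1]$, its size and separation give $2^jh\le(21j+3)W$. By (4), this fails for $j=\lceil2\log_2\kappa\rceil$. The process therefore stops earlier, and all costs involved are at most $10^7\kappa^{14\log_210}\le\kappa^{47}$. ∎

**Lemma 8.** Let $k\le200\kappa$ be a power of $2$, and let $q_1,\dots,q_k\in Q_{\kappa^{47}}$. There is a circuit of cost at most $\kappa^{51}$ with ports $v,u_0,\dots,u_k$ whose transfers $t_i=\langle u_i,v\rangle$ satisfy
$$t_i=q_it_0\quad(1\le i\le k),\qquad|t_0|\ge\exp(-\kappa^{103}h).$$

*Proof of Lemma 8.* For one quotient, take the union of the circuits for its numerator and denominator, and concatenate one port of each to form $v$.

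To merge two such circuits, of cost at most $w$, join $v$ and $v'$ to a hub. The transfer between $u_i$ and $u'_j$ becomes $\alpha t_it'_j$. Take two copies of the result. Let the new port $v$ consist of $u'_0$ in the first copy and $u_0$ in the second. Its transfer to $u_i$ in the first copy is $\alpha t_it'_0$, and its transfer to $u'_j$ in the second is $\alpha t_0t'_j$. All quotients now have the denominator $\alpha t_0t'_0$, and the cost is at most $6w$.

After $\log_2k$ rounds the cost is at most $2k^3\kappa^{47}\le\kappa^{51}$. Since $t_0\ne0$, Lemma 2 gives the lower bound. ∎

### Step 3: A set of digits

**Lemma 9.** Let $0<\delta,\eta\le1$, and let $B\subset[0,1]$ be $\delta$-separated with $(2/|B|)^{k/2}\le\eta^2$. There are $\xi_1,\dots,\xi_k\in[0,1]$ such that $\xi_1B+\dots+\xi_kB$ fills $(\delta^4/(Ck),\eta)$.

*Proof of Lemma 9.* Let $\mu$ be the uniform measure on $B$, and choose the $\xi_i$ independently and uniformly. For $|\zeta|\ge4\delta^{-2}$,
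$$\mathbb E|\hat\mu(\xi_i\zeta)|^2\le\frac1{|B|}+\frac2{\delta|\zeta|}\le\frac2{|B|},$$
because $|B|\le2/\delta$. Hence $\mathbb E\prod_i|\hat\mu(\xi_i\zeta)|\le\eta^2$ for these $\zeta$.

Fix a smooth probability density $\phi$ supported in $[0,1]$. Given the $\xi_i$, let $f$ be the density of $\sum\xi_ib_i+\eta z$, where the $b_i\sim\mu$ and $z\sim\phi$ are independent. Fourier inversion gives
$$\mathbb E\|f'\|_\infty\le16\delta^{-4}+\eta^2\int|\zeta||\hat\phi(\eta\zeta)|\,d\zeta\le C\delta^{-4}.$$
Choose the $\xi_i$ so that $\|f'\|_\infty\le C\delta^{-4}$. Since $\max f\ge1/(k+1)$, the density is positive on an interval of length $\delta^4/(Ck)$. Its support lies in $\sum\xi_iB+[0,\eta]$. ∎

### Step 4: The expansion

We use $\tau$ both as the separation of the digits and as the transfer that contracts one level into the next. Each level then costs $O(W/h)$ seeds and gains at least $W$ in the exponent, so the unknown quantity $W$ cancels. The multipliers are expensive, but are built only once.

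*Proof of Proposition 3.* Two seeds realizing the gap $\tau$ give two ports with a common value $s$ and transfer $\tau$. By (2), at an additional cost of $3$ we can replace any value $y$ by
$$\psi(y)=s+\frac{\tau^2}{x-s-y}.$$
This function maps $[0,3V]$ into $[0,V+1]$. On this interval $\psi'\in[\theta,2\theta]\subset[\tau^3,\tau^2]$, where $\theta=\tau^2/x^2$.

Apply $\psi$ fifty times to $Y$, and write the resulting set as $y_0+\beta B$ with $\min B=0$ and $\max B=1$. Then $\tau^{151}\le\beta\le\tau^{99}$. The set $B$ has $e^h$ elements and separation at least $\tau/(2^{50}V)\ge\tau^{1.1}$.

Let $k$ be the power of $2$ in $[100W/h,200W/h)$. Lemma 9 gives $\xi_1,\dots,\xi_k$ and an interval
$$I\subset\xi_1B+\dots+\xi_kB+[0,\eta],\qquad|I|=\tau^5.\tag{5}$$
By Lemma 7, choose $q_i\in Q_{\kappa^{47}}\cap[0,1]$ with $|q_i-\sqrt{\xi_i}|\le\eta$. Take the circuit of Lemma 8 for these quotients.

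Put $J=\lceil L/W\rceil$. For an array $b\in[0,1]^{k\times J}$, define $y_{i,J+1}=0$ and
$$y_{ij}=y_0+\beta b_{ij}+\psi(y_{i,j+1}),\qquad \Phi(b)=\sum_{i=1}^k\Big(\langle u_i,u_i\rangle+\frac{t_i^2}{x-\langle v,v\rangle-y_{i1}}\Big).$$
All $y_{ij}$ lie in $[0,3V]$. When all $b_{ij}\in B$, the number $\Phi(b)$ is the value of a circuit. It consists of $k$ chains, each attached by (2) to its own copy of the circuit of Lemma 8. Its cost is at most
$$154kJ+k(\kappa^{51}+1)\le CL/h,$$
so its size is at most $CmL/h\le CL/(d\log r)$.

Inside a chain, a hub has at most $6m$ neighbors and a vertex is adjacent to at most two hubs. Together with the cost in Lemma 8, this verifies the bounds of Step 1. As $b$ varies, only the seed at the bottom of each digit changes. All seeds have the same shadow value, so all these circuits do too.

It remains to show that the values fill an interval. We have
$$\frac{\partial\Phi}{\partial b_{ij}}=\frac{\beta t_i^2}{(x-\langle v,v\rangle-y_{i1})^2}\prod_{l=2}^j\psi'(y_{il}).$$
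Let $\Gamma_j$ be this expression at $b=0$, with $t_0$ in place of $t_i$. It does not depend on $i$, and
$$\tau^3\le\Gamma_{j+1}/\Gamma_j\le\tau^2,\qquad\Gamma_1\le1,\qquad\Gamma_1\tau^5\ge\tau^{157}t_0^2\ge e^{-\kappa^{104}h}\ge e^{-L_0}.$$
Moving $b$ away from $0$ raises each $y_{il}$ by at most $2\beta$. This multiplies each of the $j$ factors by a number in $[1,1+\beta]$. Since $J\le\lambda^6$, we have $(1+\beta)^J\le1+\eta$. Therefore, throughout the cube,
$$\Big|\frac{\partial\Phi}{\partial b_{ij}}-\Gamma_j\xi_i\Big|\le3\eta\Gamma_j.\tag{6}$$

Let $z$ be the midpoint of $I$, and put $z_j=z(\Gamma_j+\dots+\Gamma_J)$ and $z_{J+1}=0$. Take any $y$ with $|y-\Phi(0)-z_1|\le\Gamma_1\tau^5/2$. We choose the columns of $b$ in order. Let $\Phi_j$ be the value of $\Phi$ when the first $j$ columns have been chosen and the rest are zero.

Suppose that $|y-\Phi_{j-1}-z_j|\le\Gamma_j\tau^5/2$. Then $(y-\Phi_{j-1}-z_{j+1})/\Gamma_j$ lies in $I$. By (5), it is within $\eta$ of $\sum_i\xi_ib_{ij}$ for some $b_{ij}\in B$. With this choice, (6) gives
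$$|y-\Phi_j-z_{j+1}|\le(3k+1)\eta\Gamma_j\le\tau^9\Gamma_j.$$
For $j<J$ this is at most $\Gamma_{j+1}\tau^5/2$, so the induction continues. At the end, $|y-\Phi_J|\le\tau^9\Gamma_J\le e^{-L}/2$. Hence the values fill $(e^{-L_0},e^{-L})$. ∎

## Appendix F. Proof of Theorems 1 and 2

A *marked graph* is a graph with a set $S$ of vertices. We write
$$\Sigma(S)=\mathbf 1_S^T(\lambda-\mathbf A)^{-1}\mathbf 1_S.$$
These numbers add under disjoint unions. We first cover the coarse scales, then convert values into a spectral radius, and finally prove the two theorems.

### Step 1: The coarse scales

**Lemma 10.** There is a family of marked graphs, with at most $\lambda^{5/6}$ vertices and degrees at most $4\lambda^{2/3}$, whose numbers $\Sigma$ fill $(1/\lambda,\exp(-\lambda^{1/8}))$.

*Proof of Lemma 10.* Take $J=\lceil\lambda^{1/8}\rceil$ layers of $w=\lceil\lambda^{2/3}\rceil$ vertices. Join consecutive layers completely, allow arbitrary edges inside the layers, and let $S$ be the first layer. Put $f=(\lambda-\mathbf A)^{-1}\mathbf 1_S$ and $\alpha_j=\lambda^{-1}(w/\lambda)^{j-1}$.

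From a vertex $v$ in layer $j$ there are $w^{j-1}$ shortest walks to $S$. There are at most $\binom{j-1+i}{i}w^{j-1}(3w)^i$ walks with $i$ more steps. Hence
$$\alpha_j\le f_v\le\alpha_j(1-3w/\lambda)^{-j}\le2\alpha_j.$$
Adding an edge $vv'$ inside layer $j$ raises $\Sigma$ by $f_vf'_{v'}+f_{v'}f'_v$, where $f'$ is the new vector. This increment lies in $[2\alpha_j^2,8\alpha_j^2]$.

Filling layer $j$ therefore raises $\Sigma$ by at least $w(w-1)\alpha_j^2$. This exceeds $1/\lambda$ for $j=1$, and it exceeds $8\alpha_{j-1}^2$ for $j>1$.

Given a target at most $1/\lambda$ above the value for empty layers, treat the layers in order, adding edges as long as $\Sigma$ does not exceed the target. After layer $j$ the deficit is at most $8\alpha_j^2$. Finally, $8\alpha_J^2\le\exp(-\lambda^{1/8})$. ∎

### Step 2: Adjusting a given graph

**Proposition 4.** Let $d,N,g$ be integers with
$$\lambda^{1/2}\le d\le\lambda/100,\qquad d\ell^{1500}\le N\le\lambda^4,\qquad1\le g\le\ell.$$
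Let $G_0$ have maximum degree at most $3\lambda$, satisfy $\lambda_1(G_0)\le\lambda-1$, and contain a set $S_0$ with $\Sigma(S_0)\ge\lambda/g$. Then $G_0$ is an induced subgraph of a graph $G$ with at most $N+4\lambda/\sqrt g$ further vertices such that
$$|\lambda_1(G)-\lambda|\le\exp\big(-C^{-1}Nd\log(N/d)\big),$$
$$\lambda_2(G)\le\max(\lambda_2(G_0),0)+6d+\sqrt{g|S_0|}+\lambda^{0.8}.$$

*Proof of Proposition 4.* Put $r=\lfloor(N/d)^{1/100000}\rfloor$ and $L=\gamma_0Nd\log r$, for a small absolute constant $\gamma_0$. Then $2\le r\le\lambda^{1/10000}$ and
$$(r\ell)^{1400}d=o(N).\tag{7}$$
Form a list of pairs $(d_i,r_i)$ as follows. Start from $(\lceil\lambda^{1/30}\rceil,2)$, replace $d_i$ by $\min(2d_i,d)$ until $(d,2)$ is reached, and end with $(d,r)$. Put $L_i=(r_i\ell)^{1400}d_i^2$.

Apply Proposition 3 to each pair, with final exponent $L_{i+1}$, or $L$ for the last pair. By (7), the sizes for all pairs but the last add up to $o(N)$. The last size is at most $N/20$ if $\gamma_0$ is small. The first $L_i$ is less than $\lambda^{1/10}$. By (3), the values of the disjoint unions fill $(\exp(-\lambda^{1/10}),e^{-L})$.

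These unions have a common shadow value, so Lemma 3 only halves and translates their set of values. Adding the graphs of Lemma 10 and using (3), we obtain a family $\mathcal T$ of marked graphs whose numbers $\Sigma$ fill $(1/\lambda,e^{-L})$. Its members have at most $N/2$ vertices, norm at most $6d+\lambda^{0.7}$, and at most $\lambda^{1.2}$ marked vertices. The interval filled is $[\alpha,\alpha+1/\lambda]$ for some $\alpha\in[0,3\lambda^{0.2}]$.

Let $R=(\lambda-\mathbf A_0)^{-1}$ be the resolvent of $G_0$, so that $\|R\|\le1$. The identity
$$R=\lambda^{-1}+\lambda^{-2}\mathbf A_0+\lambda^{-2}\mathbf A_0R\mathbf A_0$$
gives $R_{vv}\le4/\lambda$. By the Cauchy–Schwarz inequality, adding one vertex to a set with $\Sigma\le\lambda/g$ raises $\Sigma$ by at most $4/\sqrt g+4/\lambda$. Thus some $S\subset S_0$ satisfies
$$0\le\lambda/g-\alpha-\Sigma(S)\le4/\sqrt g+4/\lambda.$$
A marked isolated vertex contributes $1/\lambda$. Take the union of $(G_0,S)$, at most $4\lambda/\sqrt g+4$ such vertices, and a suitable member of $\mathcal T$. This gives a marked graph $(G',S')$ with
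$$\lambda_1(G')\le\lambda-1,\qquad0\le\lambda/g-\Sigma(S')\le e^{-L}.$$

Form $G$ by adding $g$ pairwise nonadjacent vertices, each joined to $S'$. By the Schur complement formula, the eigenvalues of $G$ above $\lambda_1(G')$ are the zeros of
$$F(z)=z-g\,\mathbf 1_{S'}^T(z-\mathbf A')^{-1}\mathbf 1_{S'}.$$
In this range $F'\ge1$, and $0\le F(\lambda)\le ge^{-L}$. Hence $|\lambda_1(G)-\lambda|\le ge^{-L}$, which gives the first bound.

The edges outside $G_0$ form a matrix of norm at most $6d+\lambda^{0.7}+\sqrt{g|S'|}$, and $|S'|\le|S_0|+2\lambda^{1.2}$. Weyl's inequality gives the second bound. ∎

### Step 3: The two theorems

*Proof of Theorem 1.* Put $N=\lfloor an/(2c)\rfloor$ and $d'=\lfloor ad/100\rfloor\le\lambda_c/100$. For each $i$, let $G_0$ be the complete graph on $\lfloor\lambda_i\rfloor$ vertices and let $S_0$ be its vertex set. At $\lambda=\lambda_i$ we have $\Sigma(S_0)\ge\lfloor\lambda_i\rfloor/2$. So Proposition 4 applies with the parameters $d'$, $N$ and $g=\lfloor\log\lambda_i\rfloor$.

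We obtain a graph $G_i$ with
$$|\lambda_1(G_i)-\lambda_i|\le\exp\big(-C^{-1}Nd'\log(N/d')\big),\qquad\lambda_2(G_i)\le\lambda_c/2.$$
These graphs have at most $(1-a)n+an/2+o(n)\le n$ vertices in total. Take their disjoint union and add isolated vertices.

The $c$ largest eigenvalues of the union are the numbers $\lambda_1(G_i)$, and sorting them does not increase their distance from $\boldsymbol\lambda$. Since $n/d\to\infty$, the quantity $Nd'\log(N/d')$ is at least a constant multiple of $\mathcal H(n,d)$. ∎

*Proof of Theorem 2.* Draw $\boldsymbol\lambda\sim\nu_n$. By Lemma 1, some coordinate fails to be generic with probability at most
$$cn\exp(n^{1/100}-n^{1/90})\le\exp(-n^{1/100}).$$
On this event let $G$ be the empty graph.

Otherwise, fix $i$ and write $\lambda=\lambda_i$, $m=n_i$ and $p=(\lambda-12)/m$. Draw $G_0$ from $G(m,p)$, independently for each $i$, conditioned on three properties:

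- the maximum degree is at most $3\lambda$;
- the average degree $\bar d$ is within $1/2$ of $mp$;
- the bound of Theorem 6 holds.

The first has probability $1-o(1)$ by Chernoff's bound. So does the second, since $\operatorname{Var}\bar d\le2p=o(1)$. The conditioning therefore changes the law by $o(1)$ in total variation, uniformly in $\boldsymbol\lambda$.

Write $\mathbf A_0$ in block form with respect to $\mathbf 1/\sqrt m$ and its orthogonal complement. The corner entry is $\bar d$, and the other blocks have norm at most $3\sqrt{mp}$. Interlacing and the Schur complement formula give
$$\lambda_2(G_0)\le3\sqrt\lambda,\qquad\lambda_1(G_0)\le\bar d+\frac{9mp}{\bar d-3\sqrt{mp}}\le\lambda-2.$$
By Jensen's inequality, the whole vertex set has $\Sigma\ge m/(\lambda-\bar d)\ge m/13$.

Put $s=\lceil\sqrt{13m\lambda}\rceil$, which is at most $m$ because $\rho_n\ll1$. By convexity, a uniformly random set of $s$ vertices has $\mathbb E\Sigma\ge(s/m)^2m/13\ge\lambda$. So some set $S_0$ of this size has $\Sigma(S_0)\ge\lambda$. Moreover, $\sqrt s=O((n\lambda)^{1/4})=o(\lambda)$, because $\rho_n\gg n^{-2/3}$.

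Apply Proposition 4 with $g=1$, $N=\lfloor(1-\sum s_i)n/(2c)\rfloor$ and degree parameter $\lfloor ad/100\rfloor$. Each resulting graph has second eigenvalue at most $\lambda_c/2$, and together they have at most $n$ vertices.

Take their disjoint union, list the vertices of the communities first, and add isolated vertices. Part 1 follows as in the proof of Theorem 1. Part 2 holds because the communities are induced subgraphs with no edges between them. ∎
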